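# Minimax Rates for Conditional Moment Models with Nonsmooth Residuals under Polynomial Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Pouzo (2012) show that, with independent data, a nonsmooth generalized residual need not slow nonparametric instrumental variables (IV) estimation. We determine how far this extends to stationary data with $\beta$-mixing coefficients $O(\ell^{-b})$. The unknown function of $d$ variables has Hölder smoothness $\alpha$, the degree of ill-posedness is $\varsigma>d/2$, and the residual is bounded. Uniform versions of their curvature, link, first stage and continuity conditions hold with a sufficiently large constant. In this setting we find the minimax $L^2$ rate of quantile IV regression for every $b>0$. It equals the independent-data rate if and only if $b\ge 1+d/\alpha$. Summable mixing coefficients are therefore not enough, although they are enough for every sufficiently smooth pointwise residual when $\alpha>d/2$. A sieve minimum distance estimator tuned with $(\alpha,\varsigma,b)$ attains the rate. The loss remains when the linearized model is known. For a range of $b>1$, a loss also remains when the residual is a martingale difference. The lower bound plants an expander code in the conditional moment function.

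KEYWORDS: Nonlinear ill-posed inverse, quantile IV, absolute regularity, minimax lower bound, local curvature, expander code.

JEL Classification: C13, C14, C22.

## 1 Introduction

We study how accurately a function $h_0$ can be recovered from the restriction
$$E[\rho(Z,h_0)\mid X]=0 \tag{1}$$
when the observations of $Z=(Y_1,Y_2,X)$ form a stationary time series. The leading examples are nonparametric mean IV regression (NPIV),
$$\rho(Z,h)=h(Y_2)-Y_1, \tag{2}$$
and nonparametric quantile IV regression (NPQIV),
$$\rho(Z,h)=1\{Y_1\le h(Y_2)\}-\gamma,\qquad \gamma\in(0,1). \tag{3}$$

Let $h_0$ have smoothness $\alpha$ in $d$ variables, and let $\varsigma$ be the degree of ill-posedness. With independent data the minimax rate for (2) is $n^{-\alpha/(2\alpha+2\varsigma+d)}$; see Hall and Horowitz (2005) and Chen and Reiss (2011). Horowitz and Lee (2007) treat (3). Chen and Pouzo (2012) (henceforth CP) obtain the same rate for nonlinear and nonsmooth residuals in general, under a local curvature condition.

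CP formulate their theory for stationary ergodic data, and asset pricing is one of their motivations. Dependence enters through a high level condition on the sample criterion (their Assumption 3.3), which they verify for random samples. For bounded residuals one might expect their rate to hold whenever the $\beta$-mixing coefficients are summable, because every bounded sample moment then converges at rate $n^{-1/2}$.

We show that this is false, for their estimator and for any other. Suppose that $\beta(\ell)\le K\ell^{-b}$, that $\varsigma>d/2$, and that the uniform conditions of Section 2 hold with $K$ sufficiently large. Then the minimax rate for (3) is $n^{-\alpha/D}$, where
$$
D=\begin{cases}
D_0\equiv 2\alpha+2\varsigma+d, & b\ge 1+d/\alpha,\\[2pt]
D_1\equiv \alpha+2\varsigma+d+(\alpha+d)/b, & 1\le b<1+d/\alpha,\\[2pt]
D_2\equiv d+(\alpha+\varsigma+d/2)(1+1/b), & 0<b<1.
\end{cases} \tag{4}
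$$
At $b=1$, $n$ is replaced by $n/\log n$. The upper bound holds for the general model (1), so NPQIV is a hardest case.

Nonsmoothness is essential to this loss. When $\alpha>d/2$, every residual that is a sufficiently smooth function of $h(Y_2)$, linear or not, keeps the independent-data rate for all $b>1$. The martingale difference property of Euler equation residuals does not remove the loss: the independent-data rate is still unattainable for $b<(2\alpha+2\varsigma+d)/(2\alpha+2\varsigma-d)$.

The examples exploit a feature of CP's curvature condition. It compares each candidate $h$ with $h_0$, and never compares two wrong candidates. Exponentially many wrong candidates may therefore be rejected by one moment only, and that moment may be supported on a rare event. We construct such laws and let the rare event arrive in long episodes.

The closest results we know for dependent data are upper bounds. Chen, Liao and Wang (2023) extend CP's analysis to nonlinear sieves under exponential $\beta$-mixing. Asin and Johannes (2016) recover independent-data rates in the linear model (2) under sufficiently weak dependence. Doukhan, Massart and Rio (1995) and Deb and Mukherjee (2024) bound empirical processes under polynomial mixing, and the latter emphasize a trade-off between dependence and complexity. Our upper bounds use the blocking method of that literature, together with a finite net as in Birgé (1983).

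The main contribution is the matching lower bound. It borrows two devices. Markov chains with long holding times are classical examples of slow mixing (Doukhan, Massart and Rio, 1994). Expander codes are due to Sipser and Spielman (1996), and were used over the reals by Guruswami, Lee and Razborov (2010).

Section 2 defines the model and the estimator. Section 3 gives convergence rates, Section 4 gives lower bounds, and Section 5 concludes. The appendix states the lemmas and the construction. All proofs follow the references.

**Notation.** For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell^1$ norm. Positive constants $c,C$ may change between lines. They depend only on the fixed parameters of the model, and $a\asymp a'$ means $ca\le a'\le Ca$. We write $\beta(\ell)$ for the total variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge \ell}$ and the product of their laws. KL denotes Kullback–Leibler divergence.

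## 2 Sieve Minimum Distance Estimation

### 2.1 The model

Fix $\alpha>0$, $\varsigma>d/2$ and $b>0$. Let $Y_2$ and $X$ take values in the unit tori of dimensions $d$ and $d_x$. Let $\{q_\lambda\}$ be a periodized orthonormal tensor-product basis of compactly supported wavelets with regularity greater than $\alpha$ (Meyer, 1992). The level of $q_\lambda$ is $|\lambda|\ge0$, and the constant function has level 0. Put
$$k_j=2^{jd},\qquad \mu_j=2^{-j\varsigma},\qquad \varepsilon_j=M2^{-j\alpha},\qquad \delta_j=\mu_j\varepsilon_j,\qquad A_j=\varepsilon_j/\sqrt{k_j}.$$
The parameter space is the Hölder–Zygmund ball
$$\mathcal H=\Big\{h=\sum_\lambda h_\lambda q_\lambda:\ |h_\lambda|\le A_{|\lambda|}\Big\}.$$
We fix $M>0$ so that $\|h\|_\infty\le1$ on $\mathcal H$. In (2) and (3) this is a choice of units.

The strong norm $\|\cdot\|_s$ is the Lebesgue $L^2$ norm. The weak norm is given by $\|g\|^2=\sum_\lambda\mu_{|\lambda|}^2g_\lambda^2$. If $g\in\mathcal H-\mathcal H$ and $g_{<j}$ is its part at levels below $j$, then
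$$\|g-g_{<j}\|_\infty\le C\varepsilon_j,\qquad \|g-g_{<j}\|\le C\delta_j,\qquad \|g\|_s\le \|g\|/\mu_j+C\varepsilon_j. \tag{5}$$

Let $m(X,h)=E[\rho(Z,h)\mid X]$. Let $p^J(X)$ list the first $J$ real orthonormal trigonometric functions, ordered by length of frequency, with the sine and cosine of each frequency adjacent. Then $|p^J|^2\le 2J$.

**Assumption 2.1. (one-period law)** *$h_0\in\mathcal H$ satisfies (1), the density of $X$ lies in $[1/K,K]$, and the following hold for all $h\in\mathcal H$ and $J\ge1$.*

*(i) (curvature and link) $K^{-1}\|h-h_0\|\le\|m(\cdot,h)\|_{L^2(f_X)}\le K\|h-h_0\|$.*

*(ii) (first stage) $\inf_\pi\|m(\cdot,h)-p^J(\cdot)'\pi\|_{L^2(f_X)}\le KJ^{-(\alpha+\varsigma)/d}$.*

*(iii) (residual) $|\rho(Z,h)|\le K$ and $E[\{\rho(Z,h)-\rho(Z,h_0)\}^2\mid X]\le K\|h-h_0\|_s$.*

**Assumption 2.2. (dependence)** *$(Z_i)$ is strictly stationary and $\beta(\ell)\le K\ell^{-b}$ for all $\ell\ge1$.*

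Part (i) combines CP's Assumptions 4.1(ii) and 5.4. We impose it on all of $\mathcal H$ in order to state uniform results, which also makes the lower bounds stronger. Part (ii) is their Assumption C.2(ii), with the approximation order used in their Corollary 5.3. Part (iii) is a mean-square continuity condition with the exponent appropriate to an indicator.

Let $\mathcal P_b(\rho)$ be the class of processes satisfying Assumptions 2.1 and 2.2.

**NPQIV example (3):** Let $\mathcal Q_b\subset\mathcal P_b(\rho)$ consist of the processes for which $Z$ has a continuous density bounded by $K$. Let $\mathcal Q_b^{md}\subset \mathcal Q_b$ consist of those with
$$E[\rho(Z_i,h_0)\mid X_i,Z_{i-1},Z_{i-2},\ldots]=0.$$
The restriction $\varsigma>d/2$ costs nothing for these classes. A bounded density makes the derivative of $m$ at $h_0$ a Hilbert–Schmidt operator, so part (i) forces $\sum_jk_j\mu_j^2<\infty$.

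### 2.2 The estimator

Choose a level $j=j(n)$ and put $k(n)=k_j$. Let $\widehat m(X,h)$ be the least squares fit of $\rho(Z_i,h)$ on $p^{k(n)}(X_i)$. We consider a linear sieve and a finite grid in it:
$$\mathcal H_n^{lin}=\{h\in\mathcal H:h=h_{<j}\},\qquad \mathcal H_n=\{h\in\mathcal H_n^{lin}:\ \mu_{|\lambda|}h_\lambda\in \mu_jA_j\mathbb Z\ \text{ for all }\lambda\}.$$
Truncating $h_0$ and rounding its coefficients toward zero gives $\Pi_nh_0\in\mathcal H_n$. We have
$$\|\Pi_nh_0-h_0\|\le C\delta_j,\qquad \log\#\mathcal H_n\le C\sum_{j'<j}k_{j'}(j-j')\le Ck_j. \tag{6}$$
The sieve minimum distance (SMD) estimator of Newey and Powell (2003) and Ai and Chen (2003), which is CP's estimator without a penalty, is
$$\widehat h_n\in\arg\min_{h\in\mathcal H_n}\frac1n\sum_{i=1}^n\widehat m(X_i,h)^2. \tag{7}$$
Minimizers are taken to be measurable.

## 3 Convergence Rates

The expressions $D_0,D_1,D_2$ in (4) are defined for all $b>0$, and
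$$D_1-D_0=(\alpha+d)/b-\alpha,\qquad D_1-D_2=(\varsigma-d/2)(1-1/b).$$
Hence $D=\max\{D_0,D_1,D_2\}$. Put $n_b=n$ for $b\ne1$, $n_1=n/\log n$, and $r_n=n_b^{-\alpha/D}$.

### 3.1 Possibly nonsmooth residuals

**Theorem 3.1.** *Let $\widehat h_n$ be the SMD estimator (7) with $k(n)\asymp n_b^{d/D}$. Then $\|\widehat h_n-h_0\|_s=O_p(r_n)$ uniformly over $\mathcal P_b(\rho)$.*

For NPQIV, the grid serves only to avoid logarithmic factors.

**Corollary 3.1.** *For model (3), replace $\mathcal H_n$ by $\mathcal H_n^{lin}$ in (7). Take $k(n)\asymp n^{d/D}$ if $b>1+d/\alpha$, and $k(n)\asymp(n/\log^2n)^{d/D}$ otherwise. Then $\|\widehat h_n-h_0\|_s=O_p(k(n)^{-\alpha/d})$ uniformly over $\mathcal Q_b$.*

### 3.2 Smooth residuals

Let $\xi_n=n_b^{-1/2}$ for $b\ge1$ and $\xi_n=n^{-b/(1+b)}$ for $b<1$.

**Theorem 3.2.** *Let $\alpha>d/2$ and $\rho(Z,h)=\psi(Z,h(Y_2))$. Suppose that $t\mapsto\psi(z,t)$ and its first $d+2$ derivatives are bounded on $[-2,2]$, uniformly over $z$ in the sample space. Take $k(n)\asymp\xi_n^{-2d/D_0}$ in (7). Then $\|\widehat h_n-h_0\|_s=O_p(\xi_n^{2\alpha/D_0})$ uniformly over $\mathcal P_b(\rho)$.*

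**NPIV example (2):** Theorem 3.2 applies when $Y_1$ is bounded and $\alpha>d/2$. Its rate is the independent-data rate for every $b>1$. It is polynomially faster than $r_n$ for every $b<1+d/\alpha$.

## 4 Lower Bounds for Nonparametric Quantile IV Regression

### 4.1 Minimax and single-process bounds

Below, $K_0$ depends only on $\alpha,\varsigma,b,d,d_x,\gamma,M$ and the wavelet basis. Infima range over all estimators based on $Z_1,\ldots,Z_n$.

**Theorem 4.1.** *Let $\alpha>0$, $\varsigma>d/2$, $b>0$ and $K\ge K_0$. There is $c>0$ such that, for all large $n$:*

*(1)* $\displaystyle\inf_{\widetilde h}\sup_{P\in\mathcal Q_b}P\big(\|\widetilde h-h_0\|_s\ge c\,r_n\big)\ge\tfrac12$;

*(2)* $\displaystyle\inf_{\widetilde h}\sup_{P\in\mathcal Q_b^{md}}P\big(\|\widetilde h-h_0\|_s\ge c\,n^{-\alpha/\max\{D_0,D_2\}}\big)\ge\tfrac12$.

*Both bounds hold on subclasses in which the law of $(Y_2,X)$ and the pathwise derivative $T_{h_0}$ of $m$ at $h_0$ are fixed, do not depend on $n$, and satisfy $\|T_{h_0}g\|_{L^2(f_X)}\asymp\|g\|$.*

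Thus $r_n$ is the minimax rate over $\mathcal Q_b$. It is also the minimax rate over $\mathcal Q_b^{md}$ when $b<1$ or $b\ge1+d/\alpha$.

CP state their rates for a fixed data generating process. The independent-data rate fails in that sense too.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, let $b<1+d/\alpha$. There is $C<\infty$ such that, for every sequence of estimators $\widetilde h_n$, some single $P\in\mathcal Q_b$ satisfies*
$$\limsup_{n\to\infty}P\big(\|\widetilde h_n-h_0\|_s\ge n^{-\alpha/D}(\log n)^{-C}\big)\ge\tfrac12 .$$
*The same holds with $(\mathcal Q_b,D)$ replaced by $(\mathcal Q^{md}_b,D_2)$.*

### 4.2 Further discussion

The threshold $1+d/\alpha$ has a simple informal explanation. At one level, take about $k$ wavelets of height about $\varepsilon$, with signs given by a codeword $\sigma$. The codewords are about $\delta$ apart in the weak norm. We build three groups of moments. The first checks that $h$ is a signed sum of these wavelets. The second checks that the signs form a codeword. The third is a single moment that measures the Hamming distance from $\sigma$.

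The first two groups do not depend on $\sigma$. The third depends on $\sigma$ only where $X$ lies in a set of probability about $1/k$ and $|Y_1|\le C\varepsilon$. This event has probability about $\varepsilon/k$, so Assumption 2.2 lets it persist for about $L=(k/\varepsilon)^{1/b}$ periods. The sample then carries about $n\delta^2/(\varepsilon L)$ units of information on $\sigma$, compared with $n\delta^2$ in the classical independent-data example. The new example is the harder one when $\varepsilon L\to\infty$, that is, when $b<1+d/\alpha$.

**Remark 4.1.** *The densities in the lower bounds need not be rough. Their level-$j$ terms are $O(j2^{-j(\varsigma-d/2)})$, and each differentiation costs a factor $O(2^{j\max\{\alpha,1,d/d_x\}})$. With $C^r$ wavelets they are therefore uniformly bounded in $C^r$ for every integer $r<(\varsigma-d/2)/\max\{\alpha,1,d/d_x\}$.*

**Remark 4.2.** *Assumptions 2.1 and 2.2 restrict only the one-period law and the mixing coefficients. In our dependent examples the instrument stays constant during an episode. An additional bound on the joint densities of $(X_0,X_\ell)$ would exclude them, and we make no claim for that smaller class.*

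## 5 Conclusion

Under uniform versions of CP's population conditions, their rate for quantile IV regression extends to polynomially $\beta$-mixing data exactly when $b\ge1+d/\alpha$. Below that threshold a suitably tuned SMD estimator remains optimal, at a slower rate. For $\alpha>d/2$ that rate is strictly slower than what smooth residuals allow. We have not determined the exact rate over the martingale subclass for $1\le b<1+d/\alpha$, and we have not studied data-driven tuning.

## A Lemma for Convergence Rates

Let $P_n$ denote the sample mean. Put $V(v)=v^{1-1/b}$ if $b>1$, $V(v)=\log n$ if $b=1$, and $V(v)=0$ if $b<1$.

**Lemma A.1.** *Let Assumption 2.2 hold and $n\ge3$.*

*(1) Let $\mathcal F$ be a finite class with $|f|\le F$ and $Ef^2\le F^2v$. If $1+\log\#\mathcal F\le H\le n$, then*
$$E\max_{f\in\mathcal F}|P_nf-Ef|\le CF\big\{(H/n)^{b/(1+b)}+\sqrt{V(v)H/n}\big\}.$$

*(2) If $f$ takes values in a separable Hilbert space and $|f|\le F$, then $E|P_nf-Ef|\le CF\xi_n$.*

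## B Construction and Lemmas for Lower Bounds

**Lemma B.1.** *There are absolute constants $\tau,C>0$ with the following property. For every $N\ge100$ there are a 0–1 matrix $B$ with $N$ columns and at most $N$ rows, a vector $z$, and a set $\Sigma\subset\{-1,1\}^N$ such that:*

*(1) each row and column of $B$ has at most 500 ones;*

*(2) $\#\Sigma\ge2^{N/2}$, $B\sigma=z$ on $\Sigma$, and distinct elements of $\Sigma$ differ in more than $\tau N$ places;*

*(3) if every nonzero entry of $u\in\mathbb R^N$ has modulus in $[1/2,2]$, then $|u|^2\le C(|Bu|^2+|u|_1^2/N)$.*

**The design.** Let $f_0$ be a smooth compactly supported density that equals a constant $\bar f>0$ on $[-2,2]$ and has $\int_{-\infty}^0f_0=\gamma$. Let $\zeta$ be smooth, equal to 1 on $[-1,1]$, and supported in $(-2,2)$.

Assign to each nonconstant wavelet $q_\lambda$ two nonconstant cosines $\phi_\lambda,\widetilde\phi_\lambda$ from the trigonometric basis. Choose them all distinct, with those of level $j$ among the first $Ck_j$ basis functions. Summing over nonconstant wavelets, put
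$$\kappa(y,x)=1+c_1\sum_\lambda\mu_{|\lambda|}q_\lambda(y)\phi_\lambda(x),\qquad Tg(x)=\int g(y)\kappa(y,x)\,dy .$$
We have $\sum_{|\lambda|=j}|q_\lambda|\le C\sqrt{k_j}$ and $\varsigma>d/2$. So for small $c_1\in(0,1)$, $\kappa$ is a continuous density with values in $[1/2,3/2]$ and uniform marginals. Moreover $c_1\|g\|\le\|Tg\|_{L^2}\le\|g\|$.

**The hypotheses.** Fix one mother wavelet $q$, a small $c_2>0$ and a large $j_*$. We use two configurations:

- (A) $\mathcal J=\{j\}$ for one $j\ge j_*$, with $N_j=\lfloor c_2k_j\rfloor$;
- (B) $\mathcal J=\{j:j\ge j_*\}$, with $N_j=\lfloor c_2k_j/j^2\rfloor$.

For $j\in\mathcal J$ choose a set $\Lambda_j$ of $N_j$ wavelets $q_\lambda(y)=\sqrt{k_j}\,q(2^jy-l_\lambda)$. Choose them so that all supports in $\Lambda=\bigcup_j\Lambda_j$ are disjoint and lie inside the unit cube. In (B), place level $j$ in the slab where the first coordinate lies between $1/(j+1)$ and $1/j$.

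Take $(B^j,z^j,\Sigma_j)$ from Lemma B.1 with $N=N_j$. Attach to the rows $r$ of $B^j$ distinct cosines $\widetilde\phi_{jr}$ from $\{\widetilde\phi_\lambda:\lambda\in\Lambda_j\}$. For $\theta\in[-1,1]^\Lambda$, let $\theta^j$ be its restriction to $\Lambda_j$, and put
$$h[\theta]=\sum_{j\in\mathcal J}A_j\sum_{\lambda\in\Lambda_j}\theta_\lambda q_\lambda\in\mathcal H .$$
The hypotheses are $h_0=h[\sigma]$ with $\sigma\in\prod_j\Sigma_j$.

**The sign reader.** Choose $c_0>0$ and a smooth probability density $\chi$ supported in $\{q\ge4c_0\}$. Put $\chi_\lambda(y)=k_j\chi(2^jy-l_\lambda)$. Let $S$ be smooth and odd, with $|S|\le1$, with support in some $[-C_1,C_1]$, and with $S=1$ on $[c_0,\|q\|_\infty+c_0]$. Define
$$\theta_\lambda(h)=\int\chi_\lambda(y)\,S\big(h(y)/\varepsilon_j\big)\,dy\in[-1,1],\qquad\lambda\in\Lambda_j .$$

**The rare instrument.** Choose disjoint cubes of volume $1/k_j$, $j\ge j_*$, inside $(0,1/2)^{d_x}$. Let $\mathcal X_j$ be the union of the $j$th cube and its reflection under $x\mapsto-x$. Rescale one fixed smooth bump to the $j$th cube, subtract its reflection, and normalize in $L^2$. This gives orthonormal functions $e_j$ supported in $\mathcal X_j$, with $|e_j|\le C\sqrt{k_j}$. They are odd, and hence orthogonal to the constants and to all cosines.

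**The densities.** Put $a_j=\mu_jA_j$. At $(Y_1,Y_2,X)=(t,y,x)$ define $f_\sigma=f_*+\sum_{j\in\mathcal J}\nu_{j\sigma}$, where
$$f_*=f_0(t)\kappa(y,x)+\bar f\sum_{j\in\mathcal J}a_j\,\partial_t\Big\{S(t/\varepsilon_j)\sum_{\lambda\in\Lambda_j}\chi_\lambda(y)\Big[\sum_rB^j_{r\lambda}\widetilde\phi_{jr}(x)-c_1\phi_\lambda(x)\Big]-\zeta(t)\sum_rz^j_r\widetilde\phi_{jr}(x)\Big\},$$
$$\nu_{j\sigma}=\bar f\,a_jN_j^{-1/2}e_j(x)\sum_{\lambda\in\Lambda_j}\chi_\lambda(y)\,\partial_t\big\{\sigma_\lambda S(t/\varepsilon_j)-\zeta(t)\big\}.$$
Note that $f_*$ does not depend on $\sigma$, and that $\nu_{j\sigma}$ depends only on $\sigma^j$.

**Lemma B.2.** *For $j_*$ large, the following hold in both configurations, with constants independent of $j$ and $\sigma$.*

*(1) $f_*$ and $f_\sigma$ are continuous, uniformly bounded probability densities. Under each, $(Y_2,X)$ has density $\kappa$. Also $\int\nu_{j\sigma}\,dt=0$.*

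*(2) There are probability densities $R_j$, free of $\sigma$, under which $X$ is independent of $(Y_1,Y_2)$, and constants $C_2,c_3$, such that $w_j=C_2\delta_j\sqrt{N_j}/k_j$ and $v_j=c_3\varepsilon_jN_j/k_j^2$ satisfy*
$$|\nu_{j\sigma}|\le w_jR_j,\qquad w_j\le v_j,\qquad \sum_jv_jR_j\le f_*/2 .$$

*(3) Each $f\in\{f_*,R_j,\nu_{j\sigma}\}$ satisfies $\iint(1\{t\le h[\sigma](y)\}-\gamma)f(t,y,x)\,dt\,dy=0$ for all $x$.*

*(4) For model (3) and $K$ large enough, $f_\sigma$ satisfies Assumption 2.1 with $h_0=h[\sigma]$, and $T_{h_0}=\bar fT$.*

The last lemma turns a mixture into a time series. A *mark* is a random element that determines, through a fixed probability kernel, a law for one observation.

**Lemma B.3.** *Let $(\eta_l)$ be a finite or infinite positive sequence with $\sum_l\eta_l\le1/2$ and $\eta_{l+1}\le\eta_l/2$. Let $Q$ be a law for $Z$, let $\Gamma_l$ be laws for marks, and let $\overline\Gamma_l$ be the induced laws for $Z$. One can construct a stationary process such that:*

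*(1) its one-period law is $(1-\sum_l\eta_l)Q+\sum_l\eta_l\overline\Gamma_l$, and $\beta(\ell)\le C\ell^{-b}$ with $C$ depending only on $b$;*

*(2) given a hidden process, the observations are independent, and each has either the law $Q$ or the law determined by a mark drawn from some $\Gamma_l$;*

*(3) the divergence of the law of $(Z_1,\ldots,Z_n)$ from the law obtained with mark laws $\Gamma_l^0$ in place of $\Gamma_l$ is at most*
$$2\sum_l\eta_l\big(1+n\eta_l^{1/b}\big)\,\mathrm{KL}(\Gamma_l\,\|\,\Gamma_l^0).$$

# Supplementary Material

## Convergence Rates: Proofs of Theorems

**Proof of Theorem 3.1:** Drop the subscript $j$ and write $p=p^{k}(X)$. Put
$$G_n(h)=P_n[p\,\rho(Z,h)],\qquad G(h)=EG_n(h),\qquad \Delta_n=G_n-G.$$
All bounds below are uniform over $\mathcal P_b(\rho)$. The choice of $k$ gives
$$\sqrt k\,\xi_n+\sqrt k\,(k/n)^{b/(1+b)}+k\sqrt{V(\varepsilon/k)/n}\le C\delta. \tag{SM.1}$$
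For $b>1$, the three bounds say that $k^{D_0/d}$, $k^{D_2/d}$ and $k^{D_1/d}$, respectively, are $O(n)$. For $b<1$ the second term dominates. For $b=1$ the third dominates, and its bound says that $k^{D/d}\log n=O(n)$.

*Step 1.* The eigenvalues of $\Omega=E[pp']$ lie in $[1/K,K]$. The quantity $G(h)'\Omega^{-1}G(h)$ is the squared norm of the $L^2(f_X)$ projection of $m(\cdot,h)$ on the span of $p$. Assumption 2.1(i)(ii) therefore gives
$$c\|h-h_0\|-C\delta\le|G(h)|\le C\|h-h_0\|. \tag{SM.2}$$
Let $\widehat\Omega=P_n[pp']$. Lemma A.1(2), applied in the Frobenius norm, gives $E|\widehat\Omega-\Omega|\le Ck\xi_n\le C\sqrt k\,\delta\to0$. The criterion in (7) equals $G_n(h)'\widehat\Omega^-G_n(h)$. So, with probability tending to one,
$$|G_n(\widehat h_n)|\le C|G_n(\Pi_nh_0)|. \tag{SM.3}$$
The same lemma gives $E|\Delta_n(h_0)|\le C\sqrt k\,\xi_n\le C\delta$.

*Step 2.* Let $R\ge1$. If $\|h-h_0\|\le R\delta$, then $\|h-h_0\|_s\le CR\varepsilon$ by (5). Consider the functions $u'p\,\{\rho(Z,h)-\rho(Z,h_0)\}$, where $h\in\mathcal H_n$ satisfies $\|h-h_0\|\le R\delta$ and $u$ runs over a $1/2$-net of the unit sphere with at most $5^k$ points.

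These functions are bounded by $C\sqrt k$. Their second moments are at most $CR\varepsilon$ by Assumption 2.1(iii). By (6), Lemma A.1(1) applies with $H=Ck$ and $v=CR\varepsilon/k$. Since $V(CR\varepsilon/k)\le CR\,V(\varepsilon/k)$, (SM.1) yields
$$E\max_{h\in\mathcal H_n:\ \|h-h_0\|\le R\delta}|\Delta_n(h)-\Delta_n(h_0)|\le C\sqrt R\,\delta. \tag{SM.4}$$
Together with (6), (SM.2) and (SM.3), this shows $|G_n(\widehat h_n)|=O_p(\delta)$.

*Step 3.* Let $R$ run over the powers of two that are at least a large power of two $R_0$. On the shell $R\delta/2<\|h-h_0\|\le R\delta$, (SM.2) gives $|G(h)|\ge cR\delta$. By (SM.4) and Markov's inequality, outside an event of probability at most $C\sum_R R^{-1/2}\le CR_0^{-1/2}$ we have
$$|G_n(h)|\ge cR_0\delta/2-|\Delta_n(h_0)|\quad\text{for all }h\in\mathcal H_n\text{ with }\|h-h_0\|>R_0\delta/2 .$$
Hence $\|\widehat h_n-h_0\|=O_p(\delta)$. By (5), $\|\widehat h_n-h_0\|_s=O_p(\varepsilon)=O_p(r_n)$. *Q.E.D.*

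**Proof of Corollary 3.1:** Let $\mathcal N\subset\mathcal H_n^{lin}$ be a sup-norm $1/n$-net with $\log\#\mathcal N\le Ck\log n$. Let $\Pi_nh_0$ now be the point of $\mathcal N$ nearest to $(h_0)_{<j}$.

Inequality (SM.1) remains true with $n/\log n$ in place of $n$ in the denominators. When $b>1+d/\alpha$ this is because $D_1,D_2<D_0$. Otherwise it follows from the choice of $k$. So (SM.4) holds with $\mathcal N$ in place of $\mathcal H_n$, and $|G_n(\widehat h_n)|=O_p(\delta)$ as before.

If $\|h-h'\|_\infty\le1/n$, then
$$|\rho(Z,h)-\rho(Z,h')|\le I_{h'}\equiv1\{|Y_1-h'(Y_2)|\le1/n\},$$
and $EI_{h'}\le2K/n\le C\varepsilon/k$. Lemma A.1(1) gives $\sqrt k\max_{h'\in\mathcal N}P_nI_{h'}=O_p(\delta)$. The point $h'\in\mathcal N$ nearest to $\widehat h_n$ therefore has $|G_n(h')|=O_p(\delta)$. Step 3, applied to $h'$, finishes the proof. *Q.E.D.*

**Proof of Theorem 3.2:** Now $\sqrt k\,\xi_n\asymp\delta$, so Step 1 above still holds. By (SM.2), (SM.3) and (5), it suffices to show $E\sup_{h\in\mathcal H}|\Delta_n(h)|\le C\sqrt k\,\xi_n$.

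Expand $\zeta(t)\psi(z,t)$ in a Fourier series on $[-2,2]$. For $|t|\le1$ this gives
$$\psi(z,t)=\sum_{\omega\in(\pi/2)\mathbb Z}\psi_\omega(z)e^{\mathrm i\omega t},\qquad|\psi_\omega(z)|\le C(1+|\omega|)^{-d-2}.$$
Choose $d/2<\alpha'<\alpha''<\min\{\alpha,d\}$ with $\alpha''$ not an integer. The set $\mathcal H$ is bounded in the Hölder space of order $\alpha''$. By the chain rule, $e^{\mathrm i\omega h}$ has norm at most $C(1+|\omega|)^d$ in that space, and hence in the periodic Sobolev space $W_2^{\alpha'}$.

Since $\alpha'>d/2$, evaluation at $y$ is a functional $\mathrm{ev}_y$ on $W_2^{\alpha'}$ with norm at most $C$. Apply Lemma A.1(2) to the Hilbert-valued variable $\psi_\omega(Z)\,p\otimes\mathrm{ev}_{Y_2}$, and pair the result with $e^{\mathrm i\omega h}$. We obtain
$$E\sup_{h\in\mathcal H}|\Delta_n(h)|\le C\sqrt k\,\xi_n\sum_\omega(1+|\omega|)^{-2}\le C\sqrt k\,\xi_n .$$
*Q.E.D.*

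## Convergence Rates: Proof of the Lemma

**Proof of Lemma A.1:** Split the sample into consecutive blocks of length $L=\lceil(n/H)^{1/(1+b)}\rceil$, the last possibly shorter. By Berbee's (1979) coupling lemma, the odd blocks can be replaced by independent blocks with the same laws, each differing from the original with probability at most $\beta(L)$. The same holds for the even blocks. The replacement changes the expected maximum by at most $2F\beta(L)$.

We may assume $v\le1$. We have $|\mathrm{Cov}(f(Z_0),f(Z_\ell))|\le F^2\min\{v,2\beta(\ell)\}$. So a block sum has variance at most $2LF^2W$, where
$$W=v+\sum_{1\le\ell<L}\min\{v,2K\ell^{-b}\}.$$
Here $W\le CV(v)$ for $b\ge1$, and $W\le CL^{1-b}$ for $b<1$.

For at most $e^H$ sums of independent centered terms, with terms bounded by $F'$ and each sum having variance at most $s^2$, the expected maximum modulus is at most $C(s\sqrt H+F'H)$ (Van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10). Treating odd and even blocks separately gives
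$$E\max_f|P_nf-Ef|\le CF\big\{\beta(L)+\sqrt{WH/n}+LH/n\big\}.$$
Each of $\beta(L)$, $LH/n$ and $\sqrt{L^{1-b}H/n}$ is at most $C(H/n)^{b/(1+b)}$. This proves (1).

For (2), take $H=v=1$. The covariance bound also holds for inner products, because $|\langle f(z),f(z')\rangle|\le F^2$. Second moments of the sums of independent blocks give $E|P_nf-Ef|\le CF\{\beta(L)+\sqrt{W/n}\}\le CF\xi_n$. *Q.E.D.*

## Lower Bounds: Proofs of Theorems

We use Fano's inequality in the following form. If the sample laws indexed by a finite set $\Sigma$ all have divergence at most $\mathcal I$ from one reference law, then every rule for selecting the index has average error probability at least $1-(\mathcal I+\log2)/\log\#\Sigma$.

Hypotheses with different $\sigma^j$ are more than $2A_j\sqrt{\tau N_j}$ apart in $\|\cdot\|_s$, and $\log\#\Sigma_j\ge(N_j/2)\log2$. So for large $j$ and any estimator, averaging over $\sigma^j\in\Sigma_j$ with any other levels held fixed,
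$$\mathcal I\le N_j/8\quad\Longrightarrow\quad\operatorname*{ave}_{\sigma^j}P_\sigma\big(\|\widetilde h-h[\sigma]\|_s\ge A_j\sqrt{\tau N_j}\big)\ge\tfrac12. \tag{SM.5}$$

**Proof of Theorem 4.1:** Use configuration (A). Then
$$N_j\asymp k_j,\qquad A_j\sqrt{N_j}\asymp k_j^{-\alpha/d},\qquad w_j\asymp k_j^{-(\alpha+\varsigma+d/2)/d},\qquad v_j\asymp k_j^{-(\alpha+d)/d}.$$
Each step constructs processes in the required class and bounds $\mathcal I$.

*Step 1 (exponent $D_1$).* Apply Lemma B.3 with the single weight $\eta=v_j$ and with $Q=(f_*-\eta R_j)/(1-\eta)$. Let a mark be a value of $Z$, which determines the point mass at that value. Give it the law $\Gamma=R_j+\nu_{j\sigma}/\eta$.

By Lemma B.2, $Q$ and $\Gamma$ are probability laws, and the one-period law is $f_\sigma$. So the process lies in $\mathcal Q_b$. With $\Gamma^0=R_j$, the $\chi^2$ divergence gives $\mathrm{KL}(\Gamma\|\Gamma^0)\le(w_j/v_j)^2$. Therefore
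$$\mathcal I\le2+2nw_j^2v_j^{1/b-1}\le2+Cn\,k_j^{1-D_1/d}. \tag{SM.6}$$

*Step 2 (exponent $D_2$, martingale residuals).* Take $\eta=w_j$ and define $Q$ by the same formula. Put $R_{j\sigma}=R_j+\nu_{j\sigma}/w_j$, a probability density bounded by $2R_j$. It has the same $X$-marginal as $R_j$. By Lemma B.2(3), both $Q$ and $R_{j\sigma}$ satisfy the quantile restriction at $h[\sigma]$.

A mark is now a triple $(x,W^-,W^+)$. Draw $x$ from the $X$-marginal of $R_j$. Given $x$, draw $W^-$ and $W^+$ independently from the $R_{j\sigma}$-law of $(Y_1,Y_2)$ given $X=x$, conditioned respectively on $Y_1\le h[\sigma](Y_2)$ and on $Y_1>h[\sigma](Y_2)$. The mark determines the law with mass $\gamma$ at $(W^-,x)$ and mass $1-\gamma$ at $(W^+,x)$.

The induced law of $Z$ is $R_{j\sigma}$, so the one-period law is again $f_\sigma$. Each two-point law satisfies the quantile restriction at $h[\sigma]$, as does $Q$. By Lemma B.3(2) and iterated expectations, the process lies in $\mathcal Q_b^{md}$.

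Let $\Gamma^0$ draw $x,W^-,W^+$ independently from the corresponding marginals of $R_j$. Then $d\Gamma/d\Gamma^0\le4/\{\gamma(1-\gamma)\}$, so $\mathrm{KL}(\Gamma\|\Gamma^0)\le C$. Therefore
$$\mathcal I\le C+Cnw_j^{1+1/b}\le C+Cn\,k_j^{1-D_2/d}. \tag{SM.7}$$

*Step 3 (the logarithm at $b=1$).* Let $I=\lfloor j(\varsigma-d/2)/2\rfloor$ and $\eta_l=2^{-l}v_j$ for $1\le l\le I$. Since $v_j/w_j\asymp2^{j(\varsigma-d/2)}$, we have $\eta_I\ge w_j$ for large $j$. Use point-mass marks with
$$\Gamma_l=R_j+\frac{\nu_{j\sigma}}{I\eta_l},\qquad\Gamma^0_l=R_j,\qquad Q\propto f_*-\sum_l\eta_lR_j .$$
The one-period law is $f_\sigma$. Since $D=D_0+d$ at $b=1$,
$$\mathcal I\le2\sum_{l=1}^I\eta_l(1+n\eta_l)\frac{w_j^2}{I^2\eta_l^2}\le2+\frac{2nw_j^2}{I}\le2+\frac{Cn\,k_j^{1-D/d}}{j}. \tag{SM.8}$$

*Step 4 (exponent $D_0$).* This is the classical argument. Take independent observations with density
$$f_0(t)\kappa(y,x)-\bar f\zeta'(t)\,Th[\sigma](x).$$
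This is a density for large $j$, because $\|Th[\sigma]\|_\infty\le Ca_jN_j\to0$. Here $m(\cdot,h)=\bar fT(h-h[\sigma])$. Assumption 2.1 follows from the properties of $T$, from (5), and from the bound on the density. So the process lies in $\mathcal Q_b^{md}$. The $\chi^2$ divergence from $f_0\kappa$ is at most $C\delta_j^2$, whence $\mathcal I\le Cn\,k_j^{1-D_0/d}$.

*Conclusion.* In Steps 1, 2 and 4, let $D'$ be the exponent obtained, and take the least $j$ with $k_j^{D'/d}\ge C'n$ for a large constant $C'$. Then $\mathcal I\le N_j/8$ for large $n$, and (SM.5) gives the lower bound $cn^{-\alpha/D'}$. In Step 3, take the least $j$ with $jk_j^{D/d}\ge C'n$, which gives $c(n/\log n)^{-\alpha/D}$.

Steps 2 and 4 prove (2), and the four steps together prove (1). In all of them, $(Y_2,X)$ has density $\kappa$ and $T_{h_0}=\bar fT$. *Q.E.D.*

**Proof of Theorem 4.2:** Use configuration (B), with one weight $\eta_j$ for each $j\ge j_*$ and with $Q\propto f_*-\sum_j\eta_jR_j$. To obtain the exponent $D'=D_1$, take $\eta_j=v_j$ and the marks of Step 1 above. To obtain $D'=D_2$, take $\eta_j=w_j$ and the marks of Step 2.

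The ratios $v_{j+1}/v_j$ and $w_{j+1}/w_j$ tend to $2^{-(\alpha+d)}$ and $2^{-(\alpha+\varsigma+d/2)}$. Both limits are below $1/2$, so Lemma B.3 applies when $j_*$ is large. Each $\sigma\in\prod_j\Sigma_j$ thus defines one process $P_\sigma\in\mathcal Q_b$. In the second case it lies in $\mathcal Q_b^{md}$.

The mark law at level $j$ depends only on $\sigma^j$. In the second case this uses the fact that $Y_2$ lies in the supports of the level-$j$ wavelets under $R_j$ (see the proof of Lemma B.2). Fix the other levels, and form the reference law by replacing only this mark law with its $\Gamma^0$.

The quantities $N_j,w_j,v_j$ differ from those of configuration (A) by powers of $j$. So (SM.6) and (SM.7) become
$$\mathcal I\le C+Cj^Cn\,k_j^{1-D'/d}.$$
Take $n=n(j)=\lfloor k_j^{D'/d}j^{-C'}\rfloor$ with $C'$ large. For large $j$ we then have $\mathcal I\le N_j/8$. Since $j\asymp\log n(j)$, we also have $A_j\sqrt{\tau N_j}\ge n(j)^{-\alpha/D'}(\log n(j))^{-C''}$ for some constant $C''$.

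Let $\Psi_j(\sigma)$ be the $P_\sigma$-probability that the error of $\widetilde h_{n(j)}$ is at least this last quantity. It is measurable in $\sigma$, being a uniform limit of functions of finitely many levels. Give the $\sigma^j$ independent uniform laws. By (SM.5), $E\Psi_j\ge1/2$ for all large $j$. The reverse Fatou lemma gives $E\limsup_j\Psi_j\ge1/2$. Hence some $\sigma$ has $\limsup_j\Psi_j(\sigma)\ge1/2$. Since $D\in\{D_1,D_2\}$ when $b<1+d/\alpha$, both claims follow. *Q.E.D.*

## Lower Bounds: Proofs of Lemmas

**Proof of Lemma B.1:** Start with $N'=\lfloor N/100\rfloor$ rows. For each column, draw five rows uniformly and independently, and set those entries to one.

If a set of $i$ columns touches fewer than $3i$ rows, then at least $2i$ of its $5i$ draws repeat an earlier row. This has probability at most $2^{5i}(5i/N')^{2i}$. The union bound over all sets of at most $\tau N$ columns is at most
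$$\sum_{1\le i\le\tau N}(eN/i)^i\,2^{5i}(5i/N')^{2i}\le\sum_{i\ge1}(C\tau)^i,$$
which is below 1 for small $\tau$.

Fix an outcome with no such set. Any $i\le\tau N$ columns then contain at most $5i$ ones and touch at least $3i$ rows. Hence at least $i$ rows contain exactly one of these ones.

Split each row into rows with disjoint supports and at most 500 ones each. This preserves the last property and leaves at most $N/100+5N/500=N/50$ rows. Call the result $B$. It satisfies (1).

Let $u$ be as in (3), with $i$ nonzero entries, so that $|u|^2\le4i$. If $i\le\tau N$, then $|Bu|^2\ge i/4$. Otherwise $|u|_1^2/N\ge\tau i/4$. This proves (3).

On $\{-1,1\}^N$, the vector $B\sigma$ takes at most $501^{N/50}\le2^{N/2}$ values. Let $\Sigma$ be a largest fibre and $z$ its value. Distinct $\sigma,\sigma'\in\Sigma$ satisfy $B(\sigma-\sigma')=0$, so they differ in more than $\tau N$ places. This proves (2). *Q.E.D.*

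**Proof of Lemma B.2:** *Step 1 (densities and domination).* The level-$j$ term of $f_*$ is supported in $|t|\le2$ and integrates to zero in $t$. The $\chi_\lambda$ have disjoint supports, and the rows and columns of $B^j$ have bounded sums. So this term is bounded by
$$Ca_j(k_j/\varepsilon_j+N_j)\le C\mu_j\sqrt{k_j}.$$
These bounds are summable because $\varsigma>d/2$. For large $j_*$, $f_*$ is therefore a continuous bounded density, with $f_*\ge f_0/4$ and $(Y_2,X)$-marginal $\kappa$.

Let $\mathcal Y_j$ be the union of the supports of $q_\lambda$, $\lambda\in\Lambda_j$. Its volume is of exact order $N_j/k_j$. Under $R_j$, let the three components of $Z$ be independent, with $X$ uniform on $\mathcal X_j$, $Y_2$ uniform on $\mathcal Y_j$, and $Y_1$ having density
$$\tfrac12f_0(t)+\tfrac12(C_1\varepsilon_j)^{-1}f_0\big(t/(C_1\varepsilon_j)\big).$$
Put $U_j=1_{\mathcal X_j}(x)1_{\mathcal Y_j}(y)\big[1\{|t|\le2\}+\varepsilon_j^{-1}1\{|t|\le C_1\varepsilon_j\}\big]$. For large $j$,
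$$|\nu_{j\sigma}|\le\frac{C\delta_jk_j}{\sqrt{N_j}}\,U_j,\qquad\frac{ck_j^2}{N_j}\,U_j\le R_j\le\frac{Ck_j^2}{N_j\varepsilon_j}\,f_0(t)1_{\mathcal X_j}(x).$$
For suitable $C_2$ and $c_3$, these give $|\nu_{j\sigma}|\le w_jR_j$ and $v_jR_j\le f_01_{\mathcal X_j}/8$. The sets $\mathcal X_j$ are disjoint, so $\sum_jv_jR_j\le f_*/2$.

Both $w_j/v_j$ and $\|\nu_{j\sigma}\|_\infty$ are at most $Cj\mu_j\sqrt{k_j}$, which is summable. Hence $w_j\le v_j$, and $f_\sigma$ is continuous with $f_*/2\le f_\sigma\le3f_*/2$. Finally $\int\nu_{j\sigma}\,dt=0$, because $S$ and $\zeta$ have compact support. This proves (1) and (2).

*Step 2 (the moment function).* Fix $h\in\mathcal H$, and write $\theta=\theta(h)$ and $u=\theta-\sigma$. Integrate $f_\sigma$ over $\{t\le h(y)\}$. Use
$$z^j=B^j\sigma^j,\qquad\sigma_\lambda\theta_\lambda-1=-|u_\lambda|,\qquad Th[\theta]=c_1\sum_ja_j\sum_{\lambda\in\Lambda_j}\theta_\lambda\phi_\lambda .$$
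This gives
$$\frac{m(\cdot,h)}{\bar f}=T(h-h[\theta])+\sum_ja_j\Big\{\sum_r(B^ju^j)_r\widetilde\phi_{jr}-\frac{|u^j|_1}{\sqrt{N_j}}\,e_j\Big\}. \tag{SM.9}$$
The $e_j$ term comes from $\nu_{j\sigma}$ and the other terms come from $f_*$. By orthogonality,
$$\|m(\cdot,h)\|_{L^2}^2\asymp\|h-h[\theta]\|^2+\sum_ja_j^2\big(|B^ju^j|^2+|u^j|_1^2/N_j\big). \tag{SM.10}$$

The sign reader has the following property. For $\theta'\in[-1,1]^\Lambda$ and $\lambda\in\Lambda_j$,
$$\sigma_\lambda\theta'_\lambda\ge\tfrac12\ \text{ and }\ \sup_{\operatorname{supp}q_\lambda}|h-h[\theta']|\le c_0\varepsilon_j\quad\Longrightarrow\quad\theta_\lambda(h)=\sigma_\lambda. \tag{SM.11}$$
Indeed, on the support of $\chi_\lambda$ we have $\sigma_\lambda h[\theta']/\varepsilon_j\in[2c_0,\|q\|_\infty]$. So $\sigma_\lambda h/\varepsilon_j$ lies in the interval where $S=1$.

In particular $\theta(h[\sigma])=\sigma$, so (SM.9) proves (3) for $f_*$ and $\nu_{j\sigma}$. On $\mathcal Y_j$, the function $h[\sigma]$ has integral zero and modulus at most $\min\{1,C_1\varepsilon_j\}$. Over that range, the distribution function of $Y_1$ under $R_j$ is affine with value $\gamma$ at zero. This proves (3) for $R_j$.

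On the graph $t=h[\sigma](y)$, both $\chi_\lambda(y)S'(t/\varepsilon_j)$ and $\zeta'(t)$ vanish. Thus $f_\sigma=\bar f\kappa$ there. Since $f_\sigma$ is continuous and bounded, $T_{h_0}=\bar fT$.

*Step 3 (a counting bound).* For $g\in\mathcal H-\mathcal H$, let $E_j(g)$ be the set of $\lambda\in\Lambda_j$ with $\sup_{\operatorname{supp}q_\lambda}|g|>c_0\varepsilon_j$. We claim that
$$\sum_ja_j^2\,\#E_j(g)\le C\|g\|^2. \tag{SM.12}$$
By (5), there is a fixed $j_0$ such that $\|g-g_{<j+j_0}\|_\infty\le c_0\varepsilon_j/2$ for all $j$.

Expand $g_{<j+j_0}$ in the orthonormal scaling functions of level $j+j_0$, which are bounded by $C\sqrt{k_j}$. Each $\operatorname{supp}q_\lambda$, $\lambda\in\Lambda_j$, meets boundedly many of their supports, and conversely. Therefore
$$(c_0\varepsilon_j/2)^2\,\#E_j(g)\le\sum_{\lambda\in\Lambda_j}\sup_{\operatorname{supp}q_\lambda}|g_{<j+j_0}|^2\le Ck_j\|g_{<j+j_0}\|_s^2 .$$
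It follows that $a_j^2\,\#E_j(g)\le C\mu_j^2\sum_{|\lambda|<j+j_0}g_\lambda^2$. Summing the geometric series in $j$ proves (SM.12).

*Step 4 (curvature).* If $u_\lambda\ne0$, then (SM.11) with $\theta'=\sigma$ shows that $\lambda\in E_j(h-h[\sigma])$. By (SM.12),
$$\|h[\theta]-h[\sigma]\|^2=\sum_ja_j^2|u^j|^2\le C\|h-h[\sigma]\|^2 .$$
The operator norms of the $B^j$ are bounded, and $|u^j|_1^2\le N_j|u^j|^2$. So (SM.10) and the triangle inequality give the upper bound in Assumption 2.1(i).

For the lower bound, write $u=\dot u+\ddot u$, where $\dot u$ keeps the entries of modulus at most $1/2$. If $\dot u_\lambda\ne0$, then $\sigma_\lambda\theta_\lambda\ge1/2$ and $\theta_\lambda\ne\sigma_\lambda$. So (SM.11) with $\theta'=\theta$ shows that $\lambda\in E_j(h-h[\theta])$. By (SM.12),
$$\sum_ja_j^2|\dot u^j|^2\le C\|h-h[\theta]\|^2 .$$
Lemma B.1(3) applies to $\ddot u^j$. Since $|B^j\ddot u^j|\le|B^ju^j|+C|\dot u^j|$ and $|\ddot u^j|_1\le|u^j|_1$, it gives
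$$|\ddot u^j|^2\le C\big(|B^ju^j|^2+|u^j|_1^2/N_j+|\dot u^j|^2\big).$$
Combining the last two displays with (SM.10),
$$\|h-h[\sigma]\|^2\le2\|h-h[\theta]\|^2+2\sum_ja_j^2|u^j|^2\le C\|m(\cdot,h)\|_{L^2}^2 .$$

*Step 5 (the remaining conditions).* Consider the part of (SM.9) orthogonal to $p^J$. The cosine terms contribute only through levels with $Ck_j>J$, and level $j$ has norm at most $C\delta_j$. Their total is at most $CJ^{-(\alpha+\varsigma)/d}$.

The coefficient of $e_j$ has modulus at most $2\delta_j$. Fix an integer $r$ with $r/d_x>(\alpha+\varsigma)/d$. The derivatives of $e_j$ of order $r$ have $L^2$ norm at most $Ck_j^{r/d_x}$. So the part of $e_j$ orthogonal to $p^J$ has norm at most $C\min\{1,(k_j/J)^{r/d_x}\}$. Multiplying by $\delta_j$ and summing over $j$ again gives $CJ^{-(\alpha+\varsigma)/d}$. This is Assumption 2.1(ii).

Finally, $X$ is uniform, $|\rho|\le1$, and
$$E[\{\rho(Z,h)-\rho(Z,h_0)\}^2\mid X]\le\|f_\sigma\|_\infty\int|h-h_0|\le C\|h-h_0\|_s .$$
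This completes the proof of (4). *Q.E.D.*

**Proof of Lemma B.3:** Put $\pi_l=\eta_l/(1-\sum_{l'<l}\eta_{l'})\le2\eta_l$. Run independent stationary Markov chains, one for each $l$. Under its stationary law, chain $l$ is *off* with probability $1-\pi_l$, and otherwise is *on* and carries a mark with law $\Gamma_l$. In each period, with probability $\eta_l^{1/b}$, it is redrawn from this law. Otherwise it does not move.

At time $i$, find the first chain that is on, and draw $Z_i$ from the law determined by its mark. If no chain is on, draw $Z_i$ from $Q$. Make these draws independently given the chains. This gives (2). Chain $l$ is the first one on with probability $\pi_l\prod_{l'<l}(1-\pi_{l'})=\eta_l$, which gives the one-period law.

For a stationary Markov chain, $\beta(\ell)$ is the expected total variation distance between the $\ell$-step transition law and the stationary law (Davydov, 1973). For chain $l$ this is at most $2\pi_l(1-\eta_l^{1/b})^\ell$. Total variation distance is subadditive over independent components, and the conditionally independent draws do not increase $\beta(\ell)$. With $x_l=\ell\eta_l^{1/b}$,
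$$\beta(\ell)\le4\ell^{-b}\sum_lx_l^be^{-x_l}\le C\ell^{-b},$$
because $x_{l+1}\le2^{-1/b}x_l$. This proves (1).

The redrawing times and the on/off states have a law that does not depend on the $\Gamma_l$. Given them, the marks are independent. The expected number of marks carried by chain $l$ during periods $1,\ldots,n$ is $\pi_l\{1+(n-1)\eta_l^{1/b}\}$. The sample is obtained from these variables through a fixed kernel. The chain rule for KL and the data processing inequality give (3). *Q.E.D.*
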